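# The cost of unknown Lipschitz-type constants in an extragradient-like method on Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Liu proposed an extragradient-like method for pseudomonotone equilibrium problems on Hadamard manifolds that does not use the Lipschitz-type constant $L$. We show that this feature has a superpolynomial cost. Let $\lambda_1$ be the initial stepsize, let $\mu$ be the constant in the stepsize rule, and for large $\kappa=\lambda_1L$ put $Q=\kappa^{\frac12\log_{1/\mu}\kappa}$. On every Hadamard manifold, the distance to a solution grows in the worst case by the factor $Q$, up to a fixed power of $\kappa$. For a fixed initial distance $D$ and a fixed tolerance $\varepsilon\le D^2$, the worst-case number of iterations is $Q^2$ if the manifold contains a flat plane, and $Q$ if its curvature has a negative upper bound, again up to fixed powers of $\kappa$. The count $Q^2$ already occurs for an affine monotone variational inequality in $\mathbb R^3$. A restart rule makes the dependence on $\kappa$ logarithmic.

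**MSC:** 47J20; 65K15; 90C33; 90C60

**Keywords:** Equilibrium problem; Self-adaptive stepsize; Golden ratio algorithm; Lower bound; Hadamard manifold

## 1 Introduction

Minimization problems, variational inequalities and Nash games can all be written as equilibrium problems [1]. Colao et al. [2] developed this model on a Hadamard manifold $\mathbb M$. Given a nonempty closed convex set $E\subseteq\mathbb M$ and a bifunction $S:E\times E\to\mathbb R$ vanishing on the diagonal, one seeks $s\in E$ with

$$S(s,y)\ge0,\qquad\forall y\in E.\tag{EP}$$

The extragradient method of Cruz Neto et al. [3] solves (EP) with stepsizes that depend on the Lipschitz-type constants of $S$. In linear spaces, Hieu et al. [4] and Yang and Liu [5] avoided these constants by combining Malitsky's golden ratio algorithm [6] with a stepsize computed from three values of $S$. Chen and Liu [7] gave a method of this kind on Hadamard manifolds, with an arbitrary initial stepsize. The convergence arguments in [4, 7] begin at an unspecified index, after the stepsizes have settled. They do not estimate how far the iterates travel before that index, or how long the method runs.

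Estimates are available for other adaptive rules, which use difference quotients of a monotone operator. Malitsky's rule has a complexity bound quadratic in the Lipschitz constant, and Alacaoglu et al. [8] made the dependence linear. Recently, Soe et al. [9] found the sharp range of the averaging parameter and proposed a simpler adaptive rule. One might therefore expect a polynomial bound for the method of [7].

We prove that there is no such bound for any admissible choice of parameters, and we determine the true growth. Let $L$ be twice the larger Lipschitz-type constant, let $\mu$ be the constant in the stepsize rule, and put

$$\kappa=\lambda_1L,\qquad \ell=\ln\frac1\mu,\qquad Q=\exp\frac{(\ln\kappa)^2}{2\ell}.$$

Suppose that the method starts within distance $D$ of a solution $s$. Let $N$ be the number of iterations needed to meet the stopping test of [7] with tolerance $\varepsilon\le D^2$. For large $\kappa$, we obtain the following worst-case bounds, where $c,C>0$ depend only on $\mu$ and the averaging parameter.

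| Quantity | Manifold | Lower bound | Upper bound |
|---|---|---|---|
| $\sup_n d(x_n,s)$ | any | $cQD$ | $C\kappa^CQD$ |
| $N$ | contains a flat plane | $cQ^2D^2/\varepsilon$ | $C\kappa^CQ^2D^2/\varepsilon$ |
| $N$ | curvature $\le-\gamma^2<0$ | $cQD/\sqrt\varepsilon$ | $C\kappa^CQD\left(\frac1{\sqrt\varepsilon}+\frac1{\gamma\varepsilon}\right)$ |

The cause is that, after a very long step, the rule multiplies the stepsize only by about $\mu$, however excessive it was. Distances can thus be multiplied in turn by $\kappa,\mu\kappa,\mu^2\kappa,\dots$.

The closest lower bound known to us is that of Yang et al. [10] for untuned gradient descent with prescribed decreasing stepsizes. We borrow their idea of letting an initial overshoot carry the iterates into a region of slow progress. Here the stepsizes react to the iterates, and this reaction determines the exponent. Our energy inequality adapts the calculations in [6, 7].

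Section 2 collects the geometric tools. Section 3 contains the upper and lower bounds and the restart rule. Section 4 gives affine examples.

## 2 Preliminaries

Throughout, $\mathbb M$ is a Hadamard manifold of positive dimension, with distance $d$. A *flat plane* is a totally geodesic isometric copy of $\mathbb R^2$. We use the following comparison inequalities.

**Proposition 2.1** ([11, Chap. II.1]) *Let $p,q,s\in\mathbb M$, $t\in[0,1]$ and $w=\exp_p(t\exp_p^{-1}q)$. Then*

$$d^2(p,q)+d^2(p,s)-d^2(q,s)\le2\langle\exp_p^{-1}q,\exp_p^{-1}s\rangle,\tag{1}$$

$$d^2(w,s)\le(1-t)d^2(p,s)+td^2(q,s)-t(1-t)d^2(p,q).\tag{2}$$

*If the sectional curvature is at most $-\gamma^2$, where $\gamma>0$, and $t=\frac12$, then*

$$2\cosh(\gamma d(w,s))\cosh(\gamma d(w,p))\le\cosh(\gamma d(p,s))+\cosh(\gamma d(q,s)).\tag{3}$$

For a lower semicontinuous convex function $f:E\to\mathbb R$, let $\operatorname{prox}_{\lambda f}(x)$ be the unique minimizer of $f+d^2(x,\cdot)/(2\lambda)$ on $E$.

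**Lemma 2.2** (cf. [7, Lemma 2.11]) *If $p=\operatorname{prox}_{\lambda f}(x)$, then*

$$\langle\exp_p^{-1}x,\exp_p^{-1}z\rangle\le\lambda(f(z)-f(p)),\qquad\forall z\in E.$$

## 3 Main result

We assume that (EP) has a solution and that the hypotheses of [7] hold:

- **(A1)** $S(x,y)\ge0$ implies $S(y,x)\le0$;
- **(A2)** $S(x,z)-S(x,y)-S(y,z)\le\frac L2\left(d^2(x,y)+d^2(y,z)\right)$ on $E$;
- **(A3)** each $S(x,\cdot)$ is convex and subdifferentiable on $E$;
- **(A4)** each $S(\cdot,y)$ is upper semicontinuous.

We write $y_n$ for the point denoted by $\bar x_n$ in [7].

**Algorithm 3.1** (Chen and Liu [7])

*Initialization.* Take $x_0,y_0,y_1\in E$, $\lambda_1>0$, $\varphi\in(\frac12,1)$ and $\mu\in(0,\frac14]$.

*Step 1.* For $n\ge1$, set

$$x_n=\exp_{y_n}(\varphi\exp_{y_n}^{-1}x_{n-1}),\qquad y_{n+1}=\operatorname{prox}_{\lambda_nS(y_n,\cdot)}(x_n).$$

*Step 2.* With $\Lambda_n=[S(y_{n-1},y_{n+1})-S(y_{n-1},y_n)-S(y_n,y_{n+1})]_+$, set

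$$\lambda_{n+1}=\min\left\{\lambda_n,\ \mu\,\frac{d^2(y_{n-1},y_n)+d^2(y_n,y_{n+1})}{\Lambda_n}\right\}.$$

If $\Lambda_n=0$, this means $\lambda_{n+1}=\lambda_n$.

**Remark 1** In [7], $\mu=\alpha\delta\theta/(4\varphi)$, where $\alpha,\delta\in(0,1)$, $\theta\in(0,1]$ and $1-\frac{1-\theta}{2-\theta}\alpha<\varphi<1$. Hence $\varphi>1/(2-\theta)\ge\max\{\frac12,\theta\}$ and $\mu<\frac14$. So every parameter choice in [7] is covered.

Following [7, Sect. 4], let $N$ be the first $n\ge1$ with

$$d^2(y_{n+1},x_n)+d^2(y_n,x_n)\le\varepsilon.\tag{4}$$

Fix a solution $s$ and a number $D\ge\max\{d(x_0,s),d(y_1,s)\}$. We always assume $0<\varepsilon\le D^2$ and, enlarging $L$ if necessary, $\kappa\ge1$. The letters $c,C$ denote positive constants that depend only on $\varphi,\mu$ and may change from line to line. Put

$$a_n=d(y_{n-1},y_n),\qquad b_n=d(x_n,y_{n+1}),\qquad r_n=d(x_n,s).$$

Since $d(x_n,y_n)=\varphi b_{n-1}$, we have $|a_{n+1}-b_n|\le\varphi b_{n-1}$.

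**Remark 2** By (A2), $\lambda_nL\ge2\mu$ for all $n$. Define

$$T_n=\ln\frac{\lambda_nL}{2\mu},\qquad \tau_n=T_n-T_{n+1},\qquad \eta_n=2(\tau_{n-1}+\tau_n).$$

These numbers are nonnegative, with $\sum_{n\ge1}\tau_n\le T_1$ and $\sum_{n\ge2}\eta_n\le4T_1$.

We first give an energy inequality that holds while the stepsizes are still changing. For $n\ge2$, define $W_n\ge0$ and $B_n$ by

$$W_n^2=\frac{r_n^2}{1-\varphi}+\frac{25}{48}a_n^2+\frac1{12}b_{n-1}^2,\qquad B_n=a_n^2+b_{n-1}^2+b_n^2.$$

**Lemma 3.1** *For $n\ge2$,*

$$W_{n+1}^2+\tfrac1{48}B_n\le W_n^2+\eta_n(W_n^2+W_{n+1}^2).\tag{5}$$

*Proof* Put

$$\sigma_n=-\lambda_nS(y_n,y_{n+1}),\qquad p_n=\langle\exp_{y_n}^{-1}x_{n-1},\exp_{y_n}^{-1}y_{n+1}\rangle.$$

Lemma 2.2 at step $n-1$, with $z=y_{n+1}$, gives

$$\sigma_n\le\lambda_n\Lambda_n-e^{-\tau_{n-1}}p_n.\tag{6}$$

Since $\exp_{y_n}^{-1}x_n=\varphi\exp_{y_n}^{-1}x_{n-1}$, inequality (1) gives

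$$-2\varphi p_n\le b_n^2-\varphi^2b_{n-1}^2-a_{n+1}^2.\tag{7}$$

By the Cauchy–Schwarz inequality,

$$b_n^2\le(a_{n+1}+\varphi b_{n-1})^2\le\frac{\varphi(2-\varphi)}{1-\varphi}\left(\frac{1-\varphi}{\varphi}a_{n+1}^2+\varphi b_{n-1}^2\right).$$

Together with (7), this yields

$$-2p_n\le\frac{b_n^2}{\varphi(2-\varphi)}-a_{n+1}^2\le\tfrac43b_n^2-a_{n+1}^2.$$

By (A1), $S(y_n,s)\le0$. Thus (1) and Lemma 2.2 at step $n$, with $z=s$, give

$$d^2(y_{n+1},s)-r_n^2\le2\sigma_n-b_n^2.\tag{8}$$

Step 2 gives $2\lambda_n\Lambda_n\le\frac12e^{\tau_n}(a_n^2+a_{n+1}^2)$. Inserting these estimates into (6) and (8), we obtain

$$d^2(y_{n+1},s)-r_n^2\le\tfrac13b_n^2-e^{-\tau_{n-1}}a_{n+1}^2+\tfrac12e^{\tau_n}(a_n^2+a_{n+1}^2).\tag{9}$$

Suppose $\tau_n\le1$. Then $e^{\tau_n}\le1+2\tau_n$, and also $e^{-\tau_{n-1}}\ge1-\tau_{n-1}$. By (2) and (9),

$$\begin{aligned}\frac{r_{n+1}^2-r_n^2}{1-\varphi}&\le d^2(y_{n+1},s)-r_n^2-\varphi b_n^2\\&\le-\tfrac16b_n^2+\tfrac12(a_n^2-a_{n+1}^2)+\tfrac12\eta_n(a_n^2+a_{n+1}^2).\end{aligned}$$

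Now (5) follows from $a_{n+1}^2\le2(b_n^2+b_{n-1}^2)$ and $a_j^2\le2W_j^2$.

If $\tau_n>1$, then $\eta_n>2$, and (5) follows from $B_n/48\le W_n^2+W_{n+1}^2$. □

The next lemma limits the length of a step and shows that a long step forces a smaller stepsize.

**Lemma 3.2** *For $n\ge2$,*

$$\lambda_n\Lambda_n\ge a_{n+1}^2-2b_{n-1}a_{n+1},\tag{10}$$

$$a_{n+1}\le2b_{n-1}+\max\{1,\lambda_nL\}\,a_n.\tag{11}$$

*Proof* Apply Lemma 2.2 at step $n$ with $z=y_n$. By (1) and $b_n\ge|a_{n+1}-\varphi b_{n-1}|$,

$$\sigma_n\ge\tfrac12(b_n^2+a_{n+1}^2-\varphi^2b_{n-1}^2)\ge a_{n+1}^2-b_{n-1}a_{n+1}.\tag{12}$$

Since $|p_n|\le b_{n-1}a_{n+1}$, inequalities (6) and (12) give (10).

To prove (11), we may assume $a_{n+1}>a_n$. For $t\in(0,1]$, let $z=\exp_{y_n}(t\exp_{y_n}^{-1}y_{n+1})$. Lemma 2.2, (A2) and the convexity of $S(y_n,\cdot)$ give

$$\frac{tp_n}{\lambda_{n-1}}\le S(y_{n-1},z)-S(y_{n-1},y_n)\le tS(y_n,y_{n+1})+\frac L2(a_n^2+t^2a_{n+1}^2).$$

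Multiply by $\lambda_n/t$ and let $t\downarrow a_n/a_{n+1}$. We get $\sigma_n\le(b_{n-1}+\lambda_nLa_n)a_{n+1}$. Comparing with (12) proves (11). □

**Theorem 3.3** *Under (A1)–(A4), Algorithm 3.1 satisfies*

$$\sup_nd(x_n,s)\le C\kappa^CQD,\qquad N\le C\kappa^CQ^2\frac{D^2}{\varepsilon}.\tag{13}$$

*If the sectional curvature is at most $-\gamma^2<0$, then also*

$$N\le C\kappa^CQD\left(\frac1{\sqrt\varepsilon}+\frac1{\gamma\varepsilon}\right).\tag{14}$$

*Proof* **The first iteration.** Suppose $\rho=d(y_2,s)>D$. Let $z$ be the point of the segment $[s,y_2]$ at distance $D$ from $s$. Then $S(z,s)\le0$ and $d(y_1,z)\le2D$. Convexity and (A2) give

$$S(y_1,s)-S(y_1,y_2)\le\frac\rho D\big(S(y_1,s)-S(y_1,z)\big)\le\tfrac52LD\rho.$$

By Lemma 2.2 and (1), $\rho^2\le D^2+5\kappa D\rho$. So in every case $d(y_2,s)\le6\kappa D$, and hence $W_2\le C\kappa D$.

**Growth of the energy.** For $n\ge2$, let

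$$M_n=\max\{D,W_2,\dots,W_n\},\qquad A_n=M_{n+1}/M_n.$$

The triangle inequality gives $W_{n+1}\le C(W_n+a_{n+1})$. By (11),

$$\ln A_n\le T_n+C.\tag{15}$$

Fix a sufficiently large constant $A_*=A_*(\varphi,\mu)$.

First consider the indices with $A_n<A_*$. If $\eta_n\le\frac12$, then (5) gives $W_{n+1}^2\le(1+4\eta_n)W_n^2$, so $\ln A_n\le2\eta_n$. Otherwise $\ln A_n\le2\eta_n\ln A_*$. These indices contribute at most $CT_1$ to $\sum\ln A_n$.

Now let $A_n\ge A_*$. Then $a_{n+1}\ge cA_nM_n$, so both $a_n$ and $b_{n-1}$ are at most $Ca_{n+1}/A_n$. Step 2 and (10) imply

$$e^{-\tau_n}\le\mu\,\frac{a_n^2+a_{n+1}^2}{a_{n+1}^2-2b_{n-1}a_{n+1}}\le\mu\left(1+\frac C{A_n}\right).$$

Therefore $\tau_n\ge\ell-C/A_n\ge\ell/2$, and there are at most $2T_1/\ell$ such indices. Put $\tau=\min\{\tau_n,\ell\}$. Using (15) and $T_n-\tau\ge T_{n+1}\ge0$, we find

$$\ell\ln A_n\le\tau\ln A_n+C\frac{\ln A_n}{A_n}\le\tau T_n+C\le\tfrac12(T_n^2-T_{n+1}^2)+C.$$

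Summing over both kinds of indices gives

$$\sum_{n\ge2}\ln A_n\le\frac{T_1^2}{2\ell}+CT_1.$$

Since $T_1=\ln\kappa+\ln\frac1{2\mu}$, it follows that $M:=\sup_nM_n\le C\kappa^CQD$. This proves the first bound in (13).

Summing (5) gives $\sum_{n\ge2}B_n\le48(1+8T_1)M^2$. As $B_n>\varepsilon$ for $2\le n<N$, the second bound follows.

**Negative curvature.** Put

$$U_n=W_n+W_{n+1},\qquad \nu_n=|W_{n+1}-W_n|+\eta_nU_n.$$

By (5), $W_{n+1}-W_n\le\eta_nU_n$. The total decrease of $W_n$ is at most $W_2$ plus its total increase. Hence

$$\sum_{n\ge2}\nu_n\le C(1+T_1)M.\tag{16}$$

Inequality (5) also gives $B_n\le48\nu_nU_n$. By the definition of $W_n$,

$$|r_n^2-r_{n+1}^2|\le|W_n^2-W_{n+1}^2|+CB_n\le C\nu_nU_n.$$

Moreover, $d^2(y_{n+1},s)-r_n^2\le C\nu_nU_n$. This follows from (9) when $\tau_n\le1$, and from $\nu_n\ge U_n$ when $\tau_n>1$. Finally,

$$U_n\le C(r_n+\sqrt{B_n})\le Cr_n+C\sqrt{\nu_nU_n},$$

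so $U_n\le C(r_n+\nu_n)$.

Let $\rho_n=\max\{r_n,d(y_{n+1},s)\}$. The segment $[x_n,y_{n+1}]$, which contains $x_{n+1}$, lies within distance $\rho_n$ of $s$. The preceding estimates give

$$\rho_n(\rho_n-r_{n+1})\le\rho_n^2-r_{n+1}^2\le C\nu_n(\rho_n+\nu_n).$$

Treating $\rho_n\le\nu_n$ and $\rho_n>\nu_n$ separately, we conclude that $\rho_n-r_{n+1}\le C\nu_n$.

Since $\varphi>\frac12$, the point $x_{n+1}$ is the midpoint of a subsegment of $[x_n,y_{n+1}]$ of length $2(1-\varphi)b_n$. By (3),

$$\cosh(\gamma(1-\varphi)b_n)\le\frac{\cosh(\gamma\rho_n)}{\cosh(\gamma r_{n+1})}\le e^{\gamma(\rho_n-r_{n+1})}.$$

Because $\ln\cosh t\ge c\min\{t,t^2\}$ for $t\ge0$, we obtain $\min\{b_n,\gamma b_n^2\}\le C\nu_n$. For $3\le n<N$, one of $b_{n-1},b_n$ exceeds $\sqrt{\varepsilon/2}$. Now (16) gives (14). □

We turn to the lower bounds. Multiplying $S$ by a positive constant and dividing $\lambda_1$ by it leaves the iterates unchanged. So we take $L=1$ and $\lambda_1=\kappa$.

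**Remark 3** Let $E$ be a closed convex subset of a Euclidean space. Suppose that $V$ is $1$-Lipschitz and is the product of a positive function and a monotone map. Then $S(x,y)=\langle V(x),y-x\rangle$ satisfies (A1)–(A4) with $L=1$, and

$$y_{n+1}=P_E(x_n-\lambda_nV(y_n)),\qquad\Lambda_n=[\langle V(y_{n-1})-V(y_n),y_{n+1}-y_n\rangle]_+,$$

where $P_E$ is the projection onto $E$. The algorithm uses only distances and geodesics in $E$. Hence an example on $\mathbb R$ transfers to any complete geodesic of $\mathbb M$, and an example on $\mathbb C=\mathbb R^2$ transfers to any flat plane.

**Lemma 3.4** *Let $K=8/(1-\varphi)$ and $\kappa\ge K+1$. Let $V(x)=\xi x$, where either $E=\mathbb R$ and $\xi=1$, or $E=\mathbb C$ and $\xi=i$. Start from $x_0=y_0=y_1=\pm D$. There is a last index $m\ge2$ with $\lambda_m\ge K$, and*

$$|y_{n+1}|\ge(K-1)|y_n|,\qquad|x_{n+1}|\ge6|y_n|\qquad(1\le n\le m),\tag{17}$$

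$$cQD\le|y_{m+1}|\le C|y_{m-1}|.\tag{18}$$

*If $\xi=1$ and $1\le n\le m$, then $x_{n+1}$ and $y_{n+1}$ have the sign opposite to that of $y_n$.*

*Proof* We have $x_1=y_1$. Since $\Lambda_1=0$, also $\lambda_2=\kappa$. While $\lambda_n\ge K$, induction on $y_{n+1}=x_n-\lambda_n\xi y_n$ gives

$$|x_n|\le|y_n|,\qquad(\lambda_n-1)|y_n|\le|y_{n+1}|\le(\lambda_n+1)|y_n|.$$

The iterates are bounded by Theorem 3.3, so $m$ is finite. Since $x_{n+1}=\varphi x_n+(1-\varphi)y_{n+1}$ and $(1-\varphi)(K-1)\ge7$, we obtain (17) and the assertion about signs.

For $2\le n\le m$,

$$a_{n+1}\ge(\lambda_n-2)|y_n|,\qquad a_n\le\frac{\lambda_n}{\lambda_n-1}|y_n|.$$

Thus $a_{n+1}/a_n\ge\lambda_n-3$. Since $\Lambda_n\le a_na_{n+1}$, Step 2 gives $\lambda_{n+1}\ge\mu(\lambda_n-3)$. As $\mu\le\frac14$ and $\lambda_2=\lambda_1$,

$$\lambda_{n+1}+1\ge\mu(\lambda_n+1)\qquad(1\le n\le m).\tag{19}$$

In particular, $\lambda_{m-1}\le(K+1)/\mu^2$. This proves the upper bound in (18).

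Let $J$ be the largest integer with $\mu^J\kappa\ge K+1$. By (19), $\lambda_{j+2}\ge\mu^j\kappa-1\ge K$ for $0\le j\le J$. Therefore

$$|y_{m+1}|\ge D(\kappa-1)\prod_{j=0}^J(\mu^j\kappa-2).\tag{20}$$

Since $\sum_{j=0}^J2/(\mu^j\kappa)<\frac12$, the product is at least $\frac12\prod_{j=0}^J\mu^j\kappa$. Furthermore,

$$\sum_{j=0}^J(\ln\kappa-j\ell)\ge\int_0^{J+1}(\ln\kappa-t\ell)\,dt=\ln Q-\frac{\ln^2(\mu^{J+1}\kappa)}{2\ell}\ge\ln Q-C.$$

This proves the lower bound in (18). □

**Theorem 3.5** *There is $\kappa_0=\kappa_0(\varphi,\mu)$ such that the following hold for all $\kappa\ge\kappa_0$ and $0<\varepsilon\le D^2$. Each problem below satisfies (A1)–(A4), and Algorithm 3.1 starts at distance $D$ from its solution $s$.*

1. *On every Hadamard manifold, there is a monotone problem with $\sup_nd(x_n,s)\ge cQD$.*
2. *On every Hadamard manifold, there is a problem with $N\ge cQD/\sqrt\varepsilon$.*
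3. *If $\mathbb M$ contains a flat plane, there is a problem with $N\ge cQ^2D^2/\varepsilon$.*

*Proof* The first assertion follows from Remark 3 and Lemma 3.4 with $\xi=1$.

Take $\xi=1$ for the second assertion and $\xi=i$ for the third. In the run of Lemma 3.4, let $R=|y_m|\ge cQD$, and put $h=K\sqrt\varepsilon/\mu$. For large $\kappa_0$ we have $h\le R$. Replace the linear field by

$$V(x)=\xi\,v(|x|)\frac{x}{|x|},\qquad v(r)=\min\left\{r,\ \max\left\{2R-r,\frac{\sqrt\varepsilon}{\mu}\right\}\right\},$$

with $V(0)=0$. This field is $1$-Lipschitz, because $v$ is $1$-Lipschitz and $0<v(r)/r\le1$. It is a positive function times the monotone map $x\mapsto\xi x$. Thus Remark 3 applies, and the only solution is $s=0$.

The two fields agree on $|x|\le R$, so the runs agree up to $x_{m+1},y_{m+1},\lambda_{m+1}$. For $n\le m$ we have $b_n=\lambda_n|y_n|>D$, and (4) fails.

For $n\ge m+1$ we have $2\mu\le\lambda_n<K$. Whenever $|y_n|\ge2R$, it follows that

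$$2\sqrt\varepsilon\le b_n=\lambda_n|V(y_n)|\le h.\tag{21}$$

At such an index, (4) fails, and $|x_{n+1}-x_n|$ and $|x_{n+1}-y_{n+1}|$ are at most $h$.

By (17), this applies to $n=m+1$ and gives $|x_{m+2}|\ge5R$. By induction, (21) continues to hold as long as $|x_n|\ge3R$. That lasts at least $2R/h$ iterations, which proves the second assertion.

If $\xi=i$, then $\langle V(y_n),y_n\rangle=0$. Since $x_{n+1}=x_n-(1-\varphi)\lambda_nV(y_n)$, for $n\ge m+2$ in this phase we have

$$|x_{n+1}|^2\ge|x_n|^2-2\lambda_n|\langle V(y_n),x_n-y_n\rangle|\ge|x_n|^2-2h^2.$$

The phase therefore lasts at least $8R^2/h^2$ iterations. This proves the third assertion. □

Theorems 3.3 and 3.5 determine the leading exponent exactly.

**Corollary 3.6** *Fix $\varphi,\mu,D$ and $0<\varepsilon\le D^2$. Let $\mathcal N(\kappa)$ be the supremum of $N$ over all problems on $\mathbb M$ satisfying (A1)–(A4) with $\lambda_1L=\kappa$, and all initial points within distance $D$ of a solution. Then*

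$$\lim_{\kappa\to\infty}\frac{\ln\mathcal N(\kappa)}{(\ln\kappa)^2}=\begin{cases}1/\ell,&\text{if $\mathbb M$ contains a flat plane},\\[2pt]1/(2\ell),&\text{if the curvature has a negative upper bound}.\end{cases}$$

This covers all symmetric spaces of noncompact type: the first case is higher rank, and the second is rank one.

The loss can be avoided without knowing $L$, by the standard device of halving the stepsize and restarting.

**Algorithm 3.2** Run Algorithm 3.1 from $x_0=y_0=y_1$ until (4) holds. Whenever Step 2 would decrease the stepsize, discard the current run and start again from $x_0$ with half of that run's stepsize.

**Proposition 3.7** *Under (A1)–(A4), Algorithm 3.2 stops after at most $C(1+\ln\kappa)D^2/\varepsilon$ iterations in total. All its stepsizes are at least $\mu/L$.*

*Proof* No restart occurs when the stepsize is at most $2\mu/L$. This proves the stepsize bound and shows that there are at most $C(1+\ln\kappa)$ runs.

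Consider a run that continues beyond its second iteration. Then $\tau_1=\tau_2=0$ and $a_2=b_1$. By (6)–(8),

$$d^2(y_3,s)\le r_2^2+\frac{1-\varphi}{\varphi}b_2^2+\left(\frac12-\varphi\right)b_1^2+\left(\frac12-\frac1\varphi\right)a_3^2.$$

Put $\rho=d(y_3,x_0)$. Inequality (2) gives

$$b_2^2\le\varphi\rho^2+(1-\varphi)a_3^2-\varphi(1-\varphi)b_1^2.$$

Also, $d(y_3,s)\ge|\rho-r_1|$ and $r_2\le r_1+(1-\varphi)b_1$. After substitution, the coefficient of $a_3^2$ on the right is $\varphi-\frac32<0$, and we obtain

$$\varphi\rho^2+(\varphi-\tfrac12)b_1^2\le2D(\rho+b_1).$$

Hence $b_1\le CD$ and $W_2\le CD$. Before the last iteration of the run, $\eta_n=0$. Summing (5) shows that the run has at most $2+CD^2/\varepsilon$ iterations. □

## 4 Examples

The iteration counts in Theorem 3.5 came from nonmonotone fields. We now obtain them with linear monotone fields and one linear constraint. The constraint acts once, and transfers part of the overshoot into a slow variable.

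**Theorem 4.1** *Let $\kappa$ be sufficiently large in terms of $\varphi,\mu$, and let $0<\varepsilon\le D^2$. There are variational inequalities with $1$-Lipschitz fields, and initial points at distance $D$ from a solution, for which Algorithm 3.1 with $\lambda_1=\kappa$ satisfies:*

1. *$N\ge cQD/\sqrt\varepsilon$, where $E$ is a half-plane and $V$ is the gradient of a strictly convex quadratic function;*
2. *$N\ge cQ^2D^2/\varepsilon$, where $E$ is a half-space of $\mathbb R^3$ and $V$ is linear and monotone.*

*Proof* Let $\hat x_n,\hat y_n$ be the scalar run of Lemma 3.4, with the initial sign chosen so that $R:=\hat y_{m-1}>0$. By that lemma, $R\ge cQD$ and

$$\hat y_m\le-15R,\qquad\hat x_m\le-6R,\qquad3R\le\hat y_{m+1}\le CR.$$

Choose a constant $\beta=\beta(\varphi,\mu)\in(0,1)$ so small that

$$Z:=\frac{\beta(\hat y_{m+1}-R)}{1+\beta^2}\le\frac R2.$$

Then $Z\ge\beta R$. Put

$$Y=(1-\varphi)Z,\qquad\omega=\frac{2\sqrt\varepsilon}{\mu Y},\qquad h=\omega Z=\frac{2\sqrt\varepsilon}{\mu(1-\varphi)}.$$

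For large $\kappa$ we have $h\le Y/8$, and hence $\omega\le1$. Define

$$E=\{(t,z):t-\beta\operatorname{Re}z\le R\},\qquad V(t,z)=(t,\omega\xi z).$$

Take $z\in\mathbb R$ and $\xi=1$ in the first case, and $z\in\mathbb C$ and $\xi=i$ in the second. The origin is a solution. Start from $x_0=y_0=y_1=(\hat y_1,0)$, and write $y_n=(t_n,z_n)$ and $x_n=(u_n,w_n)$.

**The constrained step.** The run agrees with the scalar one up to $x_m,y_m,\lambda_m$. Next,

$$y_{m+1}=P_E(\hat y_{m+1},0)=(R+\beta Z,Z).$$

For $1\le n\le m$ we have $b_n>D$, so (4) fails. Moreover,

$$a_m\ge16R,\qquad a_{m+1}\le a_m+R,\qquad\Lambda_m=a_m(a_m+\beta Z)\ge a_m^2.$$

Therefore $\lambda_{m+1}\le\frac14\left(1+(17/16)^2\right)<\frac35$. We also have $u_{m+1}\le-2R$, $0<t_{m+1}\le2R$ and $w_{m+1}=Y$.

**The first coordinate.** Let $n\ge m+1$. Suppose $u_n<0$ and $q=t_n/u_n\in[-1,\frac85]$, as holds for $n=m+1$. An unprojected step gives

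$$t_{n+1}=u_n(1-\lambda_nq),\qquad u_{n+1}=u_n\big(1-(1-\varphi)\lambda_nq\big).$$

Since $\lambda_n\le\frac35$, both numbers are negative and their ratio lies in $[0,\frac85]$. Thus the projection stays inactive as long as the unprojected second coordinate has modulus at most $R$.

**The second coordinate.** An unprojected step reads

$$z_{n+1}=w_n-\lambda_n\omega\xi z_n,\qquad w_{n+1}=w_n-(1-\varphi)\lambda_n\omega\xi z_n.$$

Suppose $Y/2\le|z_n|\le Z$ and $3Y/4\le|w_n|\le5Y/4$, as holds for $n=m+1$. Then

$$2\sqrt\varepsilon\le|z_{n+1}-w_n|\le h,\qquad Y/2\le|z_{n+1}|\le2Y\le Z.$$

So the projection is inactive and (4) fails. By induction, this continues until $|w_n|$ leaves $[3Y/4,5Y/4]$.

Each step changes $|w_n|$ by at most $h$. Leaving the interval therefore takes at least $cY/h$ steps, which proves the first assertion.

If $\xi=i$ and $n\ge m+2$, then $|z_n-w_n|\le h$ and $\langle iz_n,z_n\rangle=0$. Each such step changes $|w_n|^2$ by at most $3h^2$. Since $|w_{m+2}|\in[7Y/8,9Y/8]$, leaving the interval takes at least $cY^2/h^2$ steps. This proves the second assertion. □

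**Example 4.2** The values $\alpha=0.95$, $\delta=\theta=0.9$ and $\varphi=0.95$ lie in the range used for the experiments in [7], and give $\mu=0.2025$. Take $S(x,y)=10^6x(y-x)$ on $\mathbb R$, with $\lambda_1=1$ and all initial points equal to $1$. Inequality (20), with $J=5$, shows that some $|y_n|$ exceeds $10^{31}$.

**Example 4.3** The overshoot also occurs when Step 2 is applied to the triple $(x_n,y_n,x_{n+1})$ of the two-step extragradient method (cf. [12]),

$$y_n=\operatorname{prox}_{\lambda_nS(x_n,\cdot)}(x_n),\qquad x_{n+1}=\operatorname{prox}_{\lambda_nS(y_n,\cdot)}(x_n).$$

For $S(x,y)=x(y-x)$ on $\mathbb R$ and $x_1\ne0$, one finds

$$x_{n+1}=(1-\lambda_n+\lambda_n^2)x_n,\qquad\lambda_{n+1}=\min\{\lambda_n,\mu(\lambda_n+\lambda_n^{-1})\}\ge\mu\lambda_n.$$

For large $\lambda_1=\kappa$, the product estimate following (20) gives $\sup_n|x_n|\ge cQ^2|x_1|$.

## 5 Conclusions

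The convergence theorem of [7] cannot be supplemented by a distance bound or an iteration bound that is polynomial in the Lipschitz-type constant. Up to fixed powers of $\kappa$, the worst overshoot is $Q$ on every Hadamard manifold. For fixed $D$ and $\varepsilon\le D^2$, the iteration count is $Q^2$ in the presence of a flat plane and $Q$ under a negative upper curvature bound, to the same accuracy. Restarting reduces the dependence on $\kappa$ to a logarithm. We have not determined the exact power of $\kappa$, nor the exact dependence on $\varepsilon$ in negative curvature when $\gamma^2\varepsilon$ is small.
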